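\documentclass{article}
\usepackage{amsmath,amssymb}

\def\Q{{\cal Q}}
\def\D{{\cal D}}
\def\U{{\cal U}}
\def\K{{\cal K}}
\def\F{{\mathbb F}}
\def\Ex{{\mathbb E}}

\begin{document}

\title{Multipartite Secret Correlations beyond Bipartite Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the secret-key rate of $n$ honest parties against an
eavesdropper depends on which parties cooperate and how they join in
groups. Masanes and Ac\'\i n characterized distillability for a family of
distributions in which bipartite splittings decide the answer. Here we
prescribe the rates themselves. For a key between two fixed parties, helped
by the others, every non-negative function of the grouping that is monotone,
and strictly so where positive, is exactly the rate function of a finite
distribution. For a key among more parties the same holds, provided that
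every zero is inherited from a grouping in which the key holders lie in two
groups. In particular, two parties may be unable to obtain any key although
every bipartition separating them is distillable. Also, for $n\geq3$, the
$n$-party rate can be an arbitrarily small positive number while every
bipartition has rate one.
\end{abstract}

\section{Introduction}

A key that is secure against unlimited computing power cannot be created by
local operations and public communication (LOPC) alone. It has to be
extracted from correlations that the eavesdropper, Eve, does not fully know
\cite{Maurer,AC}. When there are several honest parties, the value of such
correlations depends on how the parties organize. Some may meet and process
their data jointly, some may help from a distance, and some may stay silent.

Masanes and Ac\'\i n \cite{MA} analyzed this dependence for a family of
distributions modelled on the quantum states of D\"ur and Cirac \cite{DC}.
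Their Theorem 5 says that, within this family, given groups of parties can
all obtain a common key if and only if each bipartition of these groups
satisfies an explicit inequality. The inequality expresses that the
bipartition is distillable. This yields a variety of cryptographic
scenarios, as well as the multipartite bound information of \cite{ACM}:
correlations that cannot be created by LOPC, but from which no pair of
parties can extract a key.

Bipartitions have remained the usual way of proving multipartite
non-distillability. They underlie the unlockable bound information of
Prettico and Bae \cite{PB}, a classical version of Smolin's state
\cite{Smolin}. They also decide conference-key activation for a recently
studied class of stabilizer states \cite{ZS}. For two parties, the
conjecture that bound information exists \cite{GW} has been proved by
Pauwels, Gisin and Renner \cite{PGR}, using a criterion from \cite{GGK}.
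This provides more non-distillable bipartitions, but does not say how much
the bipartitions determine about three or more separated groups. If Eve has
no side information they determine a great deal: the capacity formula of
\cite{CN,Chan} shows that the $n$-party rate is at least $1/(n-1)$ times the
smallest bipartite rate.

In this work we fix the parties that are to receive the key, called
terminals, and regard the rate as a function of the arrangement of the
parties in groups. This function is monotone, since merging groups or adding
participants cannot hurt. Our main result, Theorem 7, is a converse. Any
non-negative monotone function is exactly the rate function of a finite
distribution, under two conditions:
\begin{enumerate}
\item[(i)] it is strictly increasing where it is positive;
\item[(ii)] each of its zeros lies below a zero at which the terminals
occupy only two groups.
\end{enumerate}
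Condition (ii) is automatic for two terminals, and for functions without
zeros. When all parties are terminals, it is the bipartition rule obeyed by
the family of \cite{MA}. For two terminals we thus obtain all possible
distillability patterns. For any number of terminals we obtain the closure
of the set of rate functions.

Neither statement can be proved by considering bipartitions one at a time,
and we use two other upper bounds. The first lets Eve detach the groups
successively, and gives exact zeros. The second shows that almost all the
secrecy can be out of reach of separated groups even when every bipartition
has a large rate.

\subsection{Examples}
\label{exsec}

The following scenarios illustrate the result. They are constructed in
section \ref{exconstr}.

{\bf Example 1.} Three parties hold one bit each. Parties 1 and 2 can obtain
a key if party 3 joins either one of them. If party 3 only helps by public
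communication, their rate is zero.

{\bf Example 2.} Fix two terminals and any graph on the $n$ parties. The
terminals, placed in different groups, can obtain a key if and only if
everybody cooperates and some edge lies within a group.

{\bf Example 3.} Let $n\geq3$ and $0<\epsilon\leq1$. Every bipartition of
the $n$ parties has rate exactly $1$. If the parties form $m\geq3$ groups,
the rate of a key common to all groups is exactly $\epsilon/m$.

\section{Secret correlations among groups}

All alphabets are finite and logarithms are binary. The parties
$\Q=\{1,\ldots,n\}$ and Eve receive independent realizations of a
distribution $P(A_1,\ldots,A_n,E)$. A set $\D\subseteq\Q$ of at least two
{\em terminals} is fixed throughout.

An {\em arrangement} $\sigma$ is a family of disjoint non-empty subsets of
$\Q$, called groups, such that $\D$ is contained in their union but not in a
single group. The members of a group pool their data. Groups that meet $\D$
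are {\em terminal groups}, and the other groups are {\em helpers}. Parties
in no group are silent, and their data are not given to Eve. We write
$\pi\leq\sigma$ if each group of $\pi$ is contained in a group of $\sigma$.
A set $\U$ of arrangements is an {\em up-set} if $\pi\in\U$ and
$\pi\leq\sigma$ imply $\sigma\in\U$.

In a protocol the groups use private coins and exchange finitely many public
messages, which form the transcript $T$. A number $R$ is achievable if, for
every $\epsilon>0$ and all large $N$, there are a protocol on $N$
realizations and a uniform variable $K\in\K$ such that
\begin{itemize}
\item all terminal groups output $K$ with probability at least $1-\epsilon$;
\item $I(K:E^NT)\leq\epsilon$ and $\log|\K|\geq N(R-\epsilon)$.
\end{itemize}
The rate $S(\sigma)$ is the largest achievable number. By Fano's inequality,
the output $U$ of any terminal group in such a protocol satisfies
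\begin{equation}
H(U|E^NT)\geq(1-\epsilon)\log|\K|-1-\epsilon .
\label{fano}
\end{equation}
If $\pi\leq\sigma$, the groups of $\sigma$ can run any protocol designed for
$\pi$. Hence $S(\pi)\leq S(\sigma)$.

We use one standard lower bound. Suppose that a discussion on a single
realization, whose transcript is a function of $E$, leaves each terminal $d$
with a variable $Y_d$. Then, for any $d\in\D$,
\begin{equation}
S(\sigma)\geq H(Y_d|E)-\max_{d'\in\D}H(Y_d|Y_{d'}) .
\label{oneway}
\end{equation}
This rate is attained by one broadcast for error correction, followed by
privacy amplification \cite{CK,AC,MW}.

\subsection{Successive splittings}

Order the groups of an arrangement as $C_1,\ldots,C_m$, and let $X_j$ be the
data of $C_j$. A {\em separating chain} for this order is a sequence of
stochastic maps $E=E_0\to E_1\to\cdots\to E_{m-1}$ such that
\begin{equation}
I(X_j:X_{>j}\,|\,E_jX_{<j})=0,\qquad j=1,\ldots,m-1 .
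\label{chain}
\end{equation}
For two groups this is the vanishing of the intrinsic information, the
criterion used in \cite{MA}. For more groups, step $j$ is allowed to
condition on $X_{<j}$, although Eve does not hold these variables. If
independent distributions have separating chains for the same order, so does
their product.

\bigskip

{\bf Lemma 1:} {\em Suppose that there is a separating chain. In any
protocol, the outputs $U_j,U_l$ of two groups $C_j,C_l$ with $j<l$ satisfy
$H(U_l|ET)\leq H(U_l|U_j)$. In particular, no two groups have a positive key
rate, even with the help of the other groups.}

\bigskip

{\em Proof:} Include each group's private coins in its data, which preserves
(\ref{chain}). The event $T=t$ is then a product of conditions on the
individual $X_i$. So (\ref{chain}) remains true after conditioning on $T$.
For $i<l$ the output $U_l$ is a function of $X_{>i}$ and $T$, and therefore
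\[
H(U_l|TE_{i-1}X_{<i})\leq H(U_l|TE_iX_{<i})=H(U_l|TE_iX_{\leq i}) .
\]
Combining these relations for $i=1,\ldots,j$ gives
\[
H(U_l|TE)\leq H(U_l|TE_jX_{\leq j})\leq H(U_l|U_j).
\]
For the last assertion, apply this to $N$ realizations and compare
(\ref{fano}) with $H(U_l|U_j)\leq1+\epsilon\log|\K|$. $\Box$

\section{A family with prescribed rates}

We associate with each arrangement $\pi$ a distribution called a {\em cell
of type $\pi$}. A cell occasionally carries a secret symbol of $k$ bits,
which the parties can use if their arrangement is at least $\pi$. The
distributions of Theorem 7 are assembled from cells of several types.

\subsection{Notation and definitions}

Fix an integer $k\geq1$ and put $q=2^k$. Choose $\eta\in(0,1)$ so small
that, with $M=\eta^{-4^n}$,
\begin{equation}
2q^n\eta\,\log\!\big(2(q+1)^nM/\eta\big)\leq1 .
\label{eta}
\end{equation}
Let $\F$ be a field of characteristic two and size $\phi\geq2qM/\eta$, and
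let $\Sigma\subset\F$ be an additive subgroup of size $q$. Define
\[
\Lambda=\phi^n,\qquad\lambda=(q\Lambda)^n,\qquad
\beta=\frac1{\log\lambda},\qquad\kappa=(2n\Lambda)^{1/\beta}.
\]
Note that $\beta\leq1/4$ and $\lambda^\beta=2$. Finally, choose a positive
integer $L$ with
\begin{equation}
\kappa^n\Lambda\,\phi^{-L/2}\leq1/2 .
\label{L}
\end{equation}

We call the groups of $\pi$ {\em blocks}, to distinguish them from the
groups that the parties actually form. Let $V$ be the union of the blocks. A
cell has two independent ingredients.

{\em The word.} A word is an element $x\in(\Sigma\cup\{*\})^V$. It is {\em
aligned} if it lies in $\Sigma^V$ and is constant on each block. A word is
drawn with probability proportional to the weight $\Omega(x)$ in the
following table.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
word $x$ & Eve receives & $\Omega(x)$\\ \hline\hline
constant, with value in $\Sigma$ & $\bot$ & $1$\\
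aligned, and not constant on $\D$ & $x$ & $\eta$\\
any other word & $x$ & $M$\\ \hline
\end{tabular}
\end{center}
In the first case the cell is {\em secret}, and the common value is its {\em
symbol}. The probability of this case is denoted by $p_\pi$. The {\em word
distribution}, in which party $i$ is simply given $x_i$, is a version over a
larger alphabet of the family of \cite{MA}. In a cell the parties receive
the word only in encoded form.

{\em The list.} For each block $B$ draw an independent uniform vector
$s_B\in\F^L$, and put $s=\sum_Bs_B$. Then, independently for each
$a\in\Sigma$:
\begin{itemize}
\item draw shares $w_i^a\in\F^L$, $i\in V$, uniformly subject to
$\sum_{i\in B}w_i^a=s_B$ for every block $B$;
\item for each $d\in\D$, draw an independent uniform $v_d^a\in\F^L$ and set
\begin{equation}
c_d^a=a+\langle v_d^a,s\rangle .
\label{lock}
\end{equation}
\end{itemize}
Here $\langle\cdot,\cdot\rangle$ is the standard bilinear form. Put
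$\xi_i^a=(w_i^a,v_i^a,c_i^a)$ for $i\in\D$, and $\xi_i^a=w_i^a$ for
$i\in V\setminus\D$. The list consists of the $q$ entries
$\xi^a=(\xi^a_i)_{i\in V}$.

Party $i\in V$ receives $\xi_i^{x_i}$, without the label $x_i$, or receives
$*$ if $x_i=*$. Parties outside $V$ receive nothing. Eve receives the whole
list, together with her entry in the table. In a secret cell she therefore
knows $q$ candidates for the honest data, but not which one was used.

\subsection{Opening a cell}

{\bf Lemma 2:} {\em In the arrangement $\pi$, a cell of type $\pi$ admits a
discussion whose transcript is a function of Eve's data, and which leaves
the terminals with variables $Y_d$ having the following properties. In a
secret cell every $Y_d$ equals the symbol. Moreover,
$H(Y_d|Y_{d'})\leq p_\pi$ for all $d,d'\in\D$.}

\bigskip

The blocks announce the sums of their shares, and the terminals then solve
(\ref{lock}). The proof is given in the Appendix. Thus each secret cell
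supplies $k$ bits, and error correction costs on average at most one bit per
secret cell.

\subsection{Two terminal groups}

We now turn to arrangements $\sigma$ with $\pi\not\leq\sigma$. The point of
the next lemma is that the order of the groups does not depend on $\pi$.
This prevents cells of different types from activating each other.

\bigskip

{\bf Lemma 3:} {\em Let $\sigma$ have exactly two terminal groups, and take
any order $C_1,\ldots,C_m$ in which these two come last. If
$\pi\not\leq\sigma$, the word distribution of type $\pi$ has a separating
chain for this order.}

\bigskip

{\em Proof:} As in \cite{MA}, Eve replaces some of the words that she knows
by $\bot$. When she keeps a word she knows all the data, so (\ref{chain})
needs to be checked only for $E_j=\bot$.

Suppose first that some party of $V$ is silent, and let $V'$ be the set of
cooperating parties in $V$. Extend each non-constant word of $\Sigma^{V'}$
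by placing $*$ on $V\setminus V'$. The extended word has weight $M$, and Eve
replaces it by $\bot$ with probability $1/M$. Given $\bot$, the data of $V'$
are now uniform on $\Sigma^{V'}$. We take this variable as $E_j$ for all
$j\geq1$.

Suppose next that all of $V$ cooperates. A group disjoint from $V$ holds a
constant, and at its step Eve does nothing. We may thus assume that the
$C_j$ partition $V$. Identify $\Sigma^m$ with the words in $\Sigma^V$ that
are constant on each $C_j$. The {\em level} of $x\in\Sigma^m$ is the largest
$j$ with $x_j\neq x_{j+1}$, or $0$ if $x$ is constant. For
$\gamma\in\Sigma^{j-1}$, the words with prefix $\gamma$ and level at most
$j$ are
\[
[\gamma,a,b]=(\gamma,a,b,\ldots,b),\qquad a,b\in\Sigma .
\]
Such a word has level $j$ exactly when $a\neq b$. We shall construct
positive weights $\omega$ on $\Sigma^m$ such that
\begin{enumerate}
\item[(a)] $\omega=1$ on constant words, and $\omega\leq\Omega$ everywhere;
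\item[(b)] for each $j\leq m-1$ and $\gamma\in\Sigma^{j-1}$, the matrix
$(\omega[\gamma,a,b])_{a,b}$ has rank one.
\end{enumerate}
At step $j$, Eve then replaces each word $x$ of level $j$ by $\bot$ with
probability $\omega(x)/\Omega(x)$. Given $E_j=\bot$ and $X_{<j}=\gamma$, the
law of $(X_j,X_{>j})$ is proportional to the matrix in (b). This proves
(\ref{chain}).

Since $\pi\not\leq\sigma$, some block meets two groups. Let $j_0\leq m-1$ be
the least index such that a block meets both $C_{j_0}$ and a later group.
Put $\eta_j=\eta^{2^{m-1-j}}$, so that $\eta_{j-1}=\eta_j^2$ and
$\eta_{m-1}=\eta$. Set $\omega=1$ on all levels below $j_0$. We define
$\omega$ on the remaining levels by induction, maintaining
\begin{equation}
\omega(x)\leq\eta_j\quad\mbox{for aligned $x$ of level $j\geq j_0$.}
\label{inv}
\end{equation}
In particular, every aligned word will have $\omega\leq1$.

Fix $j\geq j_0$ and $\gamma\in\Sigma^{j-1}$. Let $\mu_{j-1}\geq1$ be the
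largest weight on levels below $j$. The numbers $d_a=\omega[\gamma,a,a]$ are
already defined. For any positive numbers $t_a$, the choice
\[
\omega[\gamma,a,b]=\sqrt{d_ad_b}\;t_a/t_b
\]
agrees with them and satisfies (b). If no word $[\gamma,a,b]$ with $a\neq b$
is aligned, take all $t_a=1$. Otherwise no block meets both $C_j$ and a
later group, so $j>j_0$. There are then three cases.
\begin{itemize}
\item A block meets $C_j$ and an earlier group. All aligned words
$[\gamma,a,b]$ then have the same value $a=a_0$. Take
$t_{a_0}=\eta_j/\mu_{j-1}$, and $t_a=1$ for the other $a$.
\item The previous case fails, but a block meets both an earlier and a later
group. All aligned words then have the same value $b=b_0$. Take
$t_{b_0}=\mu_{j-1}/\eta_j$, and $t_b=1$ for the other $b$.
\item No block meets two of the sets $C_{<j}$, $C_j$, $C_{>j}$. All words
$[\gamma,a,b]$ are then aligned. For $a\neq\gamma_{j-1}$ the word
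$[\gamma,a,a]$ has level $j-1\geq j_0$, so $d_a\leq\eta_j^2$. The remaining
$d_a$ is at most $1$. Take all $t_a=1$.
\end{itemize}
In every case (\ref{inv}) holds, and $\mu_j\leq\mu_{j-1}^2/\eta_j$. Since
$\mu_0=1$ and $\eta_j\geq\eta^{2^m}$, this recursion gives
$\mu_{m-1}\leq\eta^{-4^m}\leq M$. Finally, a word of $\Sigma^m$ with
$\Omega(x)=\eta$ is aligned and has $x_{m-1}\neq x_m$, because
$\D\subseteq C_{m-1}\cup C_m$. Its level is $m-1$, so (\ref{inv}) gives
$\omega(x)\leq\eta$. Hence (a) holds. $\Box$

\subsection{Any number of terminal groups}

With three or more terminal groups, every bipartition may open the cells of
some type, and then no separating chain exists. This is where the lists are
needed. The idea is that a discussion which says much about a cell tells Eve
which entry was used. A discussion which says little leaves the groups too
weakly correlated to agree on many bits.

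Let $\pi\not\leq\sigma$, and consider a cell of type $\pi$ conditioned on
being secret. Call a block {\em intact} if it lies within a group of
$\sigma$, and {\em broken} otherwise. At least one block is broken. Fix the
sums $s_B$ of the intact blocks, and let $P$ be the resulting law of the
honest data $\xi$.

Let $Q$ be the following law on the same alphabet. The shares of each intact
block are uniform subject to their sum. All other shares, and all $v_d$ and
$c_d$, are independent and uniform. Under $Q$, the data $\xi_g$ of the
groups $g\in\sigma$ are independent. We denote their laws by $Q_g$.

\bigskip

{\bf Lemma 4:} {\em (a) We have $P\leq\Lambda Q$, and all non-negative
functions $f_g(\xi_g)$ satisfy
\begin{equation}
\Ex_P\prod_gf_g^{1-\beta}\leq2\prod_g(\Ex_Qf_g)^{1-\beta}.
\label{hyper}
\end{equation}
(b) Condition further on all block sums, on the symbol $a$, and on $\xi^a$.
For every $b\neq a$ and every group $g$, the law of $\xi_g^b$ is at most
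$\Lambda Q_g$.}

\bigskip

{\em Proof:} (a) The shares and the $v_d$ have the same joint law under $P$
and $Q$. Hence $P/Q\leq\phi^{|\D|}\leq\Lambda$. If $\psi$ is a non-trivial
additive character of $\F$, expanding the constraints (\ref{lock}) gives
\[
\frac PQ=\frac1q\sum_{a\in\Sigma}\ \sum_{\chi\in\F^\D}
\psi\Big(\sum_{d\in\D}\chi_d\big(c_d+a+\langle v_d,\textstyle\sum_iw_i\rangle\big)\Big).
\]
For $\chi\neq0$, choose $d$ with $\chi_d\neq0$, and a member $i$ of a broken
block who is not in the group of $d$. Under $Q$, the vectors $v_d$ and $w_i$
are uniform, and independent of each other and of everything else. No group
holds both. The matrix $\psi(\chi_d\langle v,w\rangle)$ has orthogonal rows,
so
\[
\big|\Ex\,f(v_d)f'(w_i)\psi(\chi_d\langle v_d,w_i\rangle)\big|\leq\phi^{-L/2}
\]
whenever $|f|,|f'|\leq1$. This is Lindsey's lemma; see \cite{CG}. Applying
it with all other variables fixed, and summing over $\chi$, we obtain
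\begin{equation}
\Ex_P\prod_gh_g\leq\prod_g\Ex_Qh_g+\Lambda\phi^{-L/2}
\label{disc}
\end{equation}
for all functions $h_g(\xi_g)$ with values in $[0,1]$.

If some $\Ex_Qf_g$ vanishes, both sides of (\ref{hyper}) vanish. Otherwise
normalize so that $\Ex_Qf_g=1$, which implies $\Ex_Qf_g^{1-\beta}\leq1$.
There are at most $n$ groups. By (\ref{disc}) and (\ref{L}), the event that
all $f_g\leq\kappa$ contributes at most $3/2$ to the left side of
(\ref{hyper}). Since $P\leq\Lambda Q$, each event $f_g>\kappa$ contributes
at most $\Lambda\kappa^{-\beta}=1/(2n)$. The total is at most $2$.

(b) Given the block sums, the entries of the list are independent of each
other and of the symbol. A group holds only a proper subset of the shares of
a broken block, and these shares are uniform whatever the sum. So the shares
and the vectors $v_d^b$ held by $g$ are distributed as under $Q_g$. The
values $c_d^b$ increase the density by a factor of at most $\Lambda$. $\Box$

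\bigskip

The next lemma bounds the key by a constant per secret cell, however large
$k$ is. Its choice of a set of cells to reveal is adapted from the
blockwise-density method of communication complexity \cite{GLMWZ}. The use
of hypercontractive inequalities such as (\ref{hyper}) to limit common
randomness follows \cite{AG,LCCV}.

\bigskip

{\bf Lemma 5:} {\em Suppose that the parties, arranged as $\sigma$, hold $N$
independent cells, each conditioned on being secret. The types may differ,
but each type $\pi$ satisfies $\pi\not\leq\sigma$. Let $E$ denote the lists.
In any protocol, the outputs $U,U'\in\K$ of two distinct groups satisfy}
\begin{equation}
H(U|ET)\leq14N+5+\Pr[U\neq U']\log|\K| .
\label{small}
\end{equation}

{\em Proof:} Eve knows the sums of the intact blocks. We condition on them
throughout, and average at the end. Write $\xi=(\xi_1,\ldots,\xi_N)$ for the
honest data of the cells, and $[N]=\{1,\ldots,N\}$. The laws $P$ and $Q$ now
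refer to products over cells. We regard the protocol as defined on all
inputs, including those of probability zero.

The probability of a transcript $t$ given $\xi$ has the form
$\prod_gf_g^t$, where $f_g^t$ depends only on the data of group $g$. For
$I\subseteq[N]$ define
\[
F_I(t|\xi_I)=\prod_g\Ex_Q[f_g^t\,|\,\xi_I] .
\]
This is the probability of $t$ when the cells outside $I$ are redrawn from
$Q$. Thus $\sum_tF_I(t|\xi_I)=1$. By Lemma 4(a), all the numbers
$F_I(T|\xi_I)$ are almost surely positive. Let $I^*$ be a set maximizing
\[
\lambda^{-|I|}F_I(T|\xi_I),
\]
with ties broken by a fixed rule. We show that $(I^*,\xi_{I^*})$ has little
entropy for Eve, and that it leaves little entropy in $U$.

{\em First step.} A pair $(I,b)$ with $b\in\Sigma^I$ selects an entry from
the list of each cell in $I$. Denote these entries by $\zeta$. Call the pair
{\em plausible} if
\begin{equation}
F_I(T|\zeta)\geq\lambda^{|A|}F_{I\setminus A}(T|\zeta_{I\setminus A})
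\quad\mbox{for all }A\subseteq I .
\label{plaus}
\end{equation}
Eve can determine the plausible pairs. By maximality, $I^*$ together with
its true symbols is one of them.

Condition on all block sums, the true symbols, $\xi$ and $T$. The transcript
depends on the lists only through $\xi$, so Lemma 4(b) applies independently
in each cell. Fix $(I,b)$, and let $A\subseteq I$ be the set where $b$
differs from the true symbols. The ratio
$F_I(T|\zeta)/F_{I\setminus A}(T|\xi_{I\setminus A})$ equals
$\prod_g\rho_g$, where $\rho_g$ is a non-negative function of the part of
$\zeta_A$ belonging to $g$, with mean $1$ under $Q$. Therefore
$\Ex\rho_g\leq\Lambda^{|A|}$. H\"older's inequality gives
\[
\Ex\prod_g\rho_g^{1/n}\leq\Lambda^{|A|}.
\]
As $\lambda^{1/n}=q\Lambda$, Markov's inequality shows that (\ref{plaus})
has probability at most $q^{-|A|}$. At most $q^{|A|}$ strings $b$ correspond
to a given $A$, and there are $3^N$ pairs $A\subseteq I$. So the expected
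number of plausible pairs is at most $3^N$. By Jensen's inequality,
\begin{equation}
H(I^*\xi_{I^*}|ET)\leq N\log3\leq2N .
\label{first}
\end{equation}

{\em Second step.} When the cells outside $I$ are redrawn from $Q$, the
outputs $U$ and $U'$ are independent given $(t,\xi_I)$. Let $\alpha_I$ and
$\alpha'_I$ be their conditional laws. The probability that $T=t$ and
$U=U'=u$, given $\xi$, is again a product $\prod_gh_g$ of functions of the
separate groups, and
\[
\prod_g\Ex_Q[h_g\,|\,\xi_I]=F_I\,\alpha_I(u)\alpha'_I(u),
\qquad F_I=F_I(t|\xi_I).
\]
If $(t,\xi)$ leads to $I^*=I$, maximality gives
$\prod_gh_g\leq F_{[N]}\leq\lambda^NF_I$. In that case
\[
\prod_gh_g\leq2^NF_I^\beta\prod_gh_g^{1-\beta}.
\]
Now integrate over the cells outside $I$, one at a time, using
(\ref{hyper}) for each. This yields
\[
\Pr[T=t,\,U=U'=u,\,I^*=I\,|\,\xi_I]\leq
4^NF_I\big(\alpha_I(u)\alpha'_I(u)\big)^{1-\beta}.
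\]
Discard the terms of probability zero and multiply by $\alpha_I(u)^{-1/4}$.
Since $\beta\leq1/4$, the right side becomes at most
$4^NF_I\sqrt{\alpha_I(u)\alpha'_I(u)}$. Sum over $u$ by Cauchy--Schwarz, sum
over $t$, average over $\xi_I$, and sum over $I$. We find
\[
\Ex\big[{\bf 1}_{U=U'}\,\alpha_{I^*}(U)^{-1/4}\big]\leq8^N .
\]
By Jensen's inequality,
\[
\Ex\Big[{\bf 1}_{U=U'}\log\frac1{\alpha_{I^*}(U)}\Big]
\leq4\log(1+8^N)\leq12N+4 .
\]
The distribution $\alpha_{I^*}$ is determined by $(T,I^*,\xi_{I^*})$.
Revealing whether $U=U'$ costs at most one bit. Bounding entropy by
cross-entropy on the event $U=U'$, we get
\[
H(U|TI^*\xi_{I^*})\leq12N+5+\Pr[U\neq U']\log|\K| .
\]
Adding (\ref{first}) proves (\ref{small}). $\Box$

\subsection{Prescribing the rates}

Let $J$ be the number of arrangements. Choose an integer $r\geq1$ with
\[
r+1+J\sqrt{r+1}\leq r(1+1/k).
\]
For a non-empty up-set $\U$, a {\em batch of type $\U$} consists of
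$\lceil r/p_\pi\rceil$ cells of each type $\pi\in\U$, all independent. The
number $N_\pi$ of secret cells of type $\pi$ has mean in $[r,r+1]$ and
variance at most $r+1$. Hence
\begin{equation}
\Ex\max_{\pi\in\U}N_\pi\leq r(1+1/k).
\label{max}
\end{equation}
Let $a_{\pi,i}$ be the symbol of the $i$-th secret cell of type $\pi$. In a
batch, Eve is also told all the sums $a_{\pi,i}+a_{\pi',i}$ that are
defined. These sums say nothing about the symbols of any single type. Their
purpose is to make opening several types hardly better than opening one.

Fix a non-empty up-set $\U_0$. Let $\theta=(\theta_\U)$ be positive numbers
indexed by the non-empty up-sets $\U\subseteq\U_0$, with sum $|\theta|<k$.
The distribution $P_\theta$ is defined as follows. With probability
$\theta_\U/(rk)$, everybody, including Eve, receives the flag $\U$, and a
batch of that type is dealt. With the remaining probability everybody
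receives a blank. Let $S_\theta$ be the rate function of $P_\theta$, and put
\[
R_\theta(\sigma)=\sum_{\U\ni\sigma}\theta_\U .
\]

{\bf Lemma 6:} {\em For every arrangement $\sigma$:

(a) $|S_\theta(\sigma)-R_\theta(\sigma)|\leq28J|\theta|/k$.

(b) If $\sigma\notin\U_0$ has exactly two terminal groups, no two of its
groups have a positive key rate, even with the help of its other groups.

(c) For fixed cells and fixed $r$, the rate $S_\theta(\sigma)$ is continuous
in $\theta$.}

\bigskip

{\em Proof:} (a) In each batch of type $\U\ni\sigma$, apply Lemma 2 to the
cells of type $\sigma$. Each terminal keeps the flag and the string of
results. Given Eve's data, the $N_\sigma$ symbols are independent and
uniform on $\Sigma$. Such a batch therefore contributes at least
$(k-1)\Ex N_\sigma\geq(k-1)r$ to (\ref{oneway}). It follows that
$S_\theta(\sigma)\geq(1-1/k)R_\theta(\sigma)$.

For the upper bound take $N$ realizations. Call a cell {\em closed} if it is
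secret and lies in a batch of type $\U\not\ni\sigma$. Since $\U$ is an
up-set, the type $\pi$ of a closed cell satisfies $\pi\not\leq\sigma$. Let
$Z$ consist of the flags, the positions of the closed cells, and the words
and lists of all other cells. Eve lacks only the symbols in batches of type
$\U\ni\sigma$ in order to know $Z$. In such a batch, her sums leave one
unknown symbol for each index $i\leq\max_\pi N_\pi$. By (\ref{max}),
\[
H(Z|E^N)\leq N(1+1/k)R_\theta(\sigma).
\]
Given $Z$, the closed cells are independent secret cells, and all other
honest data are constants. Their expected number is at most
$N\sum_{\U\not\ni\sigma}2J\theta_\U/k$. We now give $Z$ to Eve at the cost
of its entropy, as in \cite{RW}, and apply Lemma 5 for each value of $Z$.
For the outputs $U,U'$ of two terminal groups this gives
\begin{align*}
H(U|E^NT)&\leq H(Z|E^N)+H(U|ZE^NT)\\
&\leq N\big(R_\theta(\sigma)+28J|\theta|/k\big)+5+\Pr[U\neq U']\log|\K| .
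\end{align*}
Comparison with (\ref{fano}) proves the upper bound.

(b) Every type $\pi$ that occurs lies in $\U_0$, so $\pi\not\leq\sigma$. Let
Eve discard the sums of symbols, and condition on the flags and lists, which
she knows. Each party's data are then a function of its letters in
independent words. By Lemma 3, these words have separating chains for one
common order. Apply the inequality of Lemma 1 and average over the flags and
lists.

(c) It suffices to show that $S_\theta(\sigma)$ is concave, since it is
finite and its domain is open and convex. Let $0<t<1$ and $\delta>0$, and
suppose that the parties hold $(1+\delta)N$ realizations of
$P_{t\theta+(1-t)\theta'}$. They publicly draw $tN$ flags according to
$P_\theta$ and $(1-t)N$ flags according to $P_{\theta'}$, up to rounding. To
each non-blank flag they assign an unused batch of the right type. They then
run protocols for the two distributions and concatenate the keys. The supply
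of batches runs out with exponentially small probability. In that event one
party samples and broadcasts the missing batches, which adds $o(1)$ to Eve's
information on a key of length $O(N)$. Letting $\delta\to0$ proves
concavity. $\Box$

\bigskip

A fixed-point argument now removes the error in part (a).

\bigskip

{\bf Theorem 7:} {\em Let $R$ be a non-negative real function on the
arrangements, such that
\begin{enumerate}
\item[(i)] if $\pi<\sigma$, then either $R(\pi)<R(\sigma)$ or
$R(\pi)=R(\sigma)=0$;
\item[(ii)] if $R(\sigma)=0$, there is an arrangement $\tau\geq\sigma$ with
exactly two terminal groups and $R(\tau)=0$.
\end{enumerate}
Then there is a finite distribution with $S(\sigma)=R(\sigma)$ for every
arrangement $\sigma$. Moreover, if $\tau$ has exactly two terminal groups
and $R(\tau)=0$, no two groups of $\tau$ have a positive key rate, even with
the help of its other groups.}

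\bigskip

{\em Proof:} By (i), the set $\U_0=\{\sigma:R(\sigma)>0\}$ is an up-set. If
it is empty, take a constant distribution. Otherwise consider
$R-\delta\sum_\U{\bf 1}_\U$, where the sum is over the non-empty up-sets
contained in $\U_0$. For small $\delta>0$, condition (i) makes this function
non-negative and monotone. It is then a non-negative combination of the
indicators of its upper level sets, which are up-sets contained in $\U_0$.
Hence $R=R_{\theta^0}$ for some $\theta^0$ with all entries at least
$\delta$.

The linear map $\theta\mapsto R_\theta|_{\U_0}$ is onto ${\mathbb R}^{\U_0}$.
Indeed, the indicators of the up-sets $\{\sigma:\sigma\geq\pi\}$, for
$\pi\in\U_0$, form a triangular basis. So there is an affine map
$z\mapsto\theta(z)$ with $\theta(0)=\theta^0$ and $R_{\theta(z)}=R+z$ on
$\U_0$. Choose $\epsilon>0$ such that $\theta(z)$ has positive entries on
the cube $\|z\|_\infty\leq\epsilon$. Then choose $k$ so large that
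$|\theta(z)|<k$ and $28J|\theta(z)|/k\leq\epsilon$ on this cube.

By Lemma 6(a) and (c), the map
\[
z\ \longmapsto\ \big(R_{\theta(z)}-S_{\theta(z)}\big)\big|_{\U_0}
\]
sends the cube continuously into itself. By Brouwer's theorem it has a fixed
point. There $z=R+z-S_{\theta(z)}$, that is, $S_{\theta(z)}=R$ on $\U_0$.

The last assertion of the theorem is Lemma 6(b). If $\sigma\notin\U_0$,
condition (ii) then gives
$S_{\theta(z)}(\sigma)\leq S_{\theta(z)}(\tau)=0$. $\Box$

\bigskip

{\bf Corollary 8:} {\em (a) For two terminals, a set of arrangements equals
$\{\sigma:S(\sigma)>0\}$ for some finite distribution if and only if it is
an up-set.

(b) For any number of terminals, the closure of the set of rate functions is
the set of all non-negative monotone functions.}

\bigskip

{\em Proof:} Necessity follows from the monotonicity of $S$. For (a), given
an up-set $\U$, let $R(\sigma)$ be the number of $\pi\in\U$ with
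$\pi\leq\sigma$. This function is positive exactly on $\U$. It satisfies
(i), and (ii) holds with $\tau=\sigma$. For (b), add
$\epsilon\,|\{\pi:\pi\leq\sigma\}|$ to the given function. The result is
positive and strictly increasing, so Theorem 7 applies for every
$\epsilon>0$. $\Box$

\subsection{Construction of the examples}
\label{exconstr}

{\bf Example 1.} Existence follows from Corollary 8(a), but the following
table achieves the pattern with three bits.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$A_1A_2A_3$ & $E$ & probability of each string\\ \hline\hline
$000,\ 001,\ 110,\ 111$ & $\bot$ & $2/18$\\
$010,\ 101$ & $A_1A_2A_3$ & $1/18$\\
$100,\ 011$ & $A_1A_2A_3$ & $4/18$\\ \hline
\end{tabular}
\end{center}
Given $E$, the bit $A_3$ is independent of $A_1A_2$. Given $A_3=0$ or
$A_3=1$, the law of $(A_1,A_2)$ is proportional to
\[
\begin{pmatrix}2&1\\4&2\end{pmatrix}\qquad\mbox{or}\qquad
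\begin{pmatrix}2&4\\1&2\end{pmatrix},
\]
respectively. Both matrices have rank one. So $E_1=E$ and a constant $E_2$
form a separating chain for the order $3,1,2$. By Lemma 1, no two separated
parties have a positive rate.

If party 3 joins party 1, they keep the realizations with $A_1=A_3$. If
party 3 joins party 2, they keep those with $A_2\neq A_3$. In either case
the two events with $A_1=A_2$ have weight $2$ each and are indistinguishable
to Eve. The two events with $A_1\neq A_2$ have weight $1$ each and are known
to her. By \cite[Lemma 3]{MA}, a distribution of this form is distillable
when the first weight exceeds the second.

{\bf Example 2.} The arrangements in which everybody cooperates and some
group contains an edge form an up-set. Corollary 8(a) applies.

{\bf Example 3.} Take $\D=\Q$, so that the arrangements are the partitions
into $m\geq2$ groups. Set $R=1$ for $m=2$ and $R=\epsilon/m$ for $m\geq3$.
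This function is positive and strictly increasing, so Theorem 7 applies.

\section{Bound information}

Following \cite{MA}, a distribution has multipartite bound information if it
cannot be generated by LOPC and no pair of separated parties can distill a
key, even with the help of the rest. In the tripartite example of
\cite{ACM,MA}, every pair is separated by a bipartition that contains no
secrecy. The distributions above show that a pair need not be separated by
any non-distillable bipartition.

\bigskip

{\bf Corollary 9:} {\em For every $n\geq3$ there is a finite $n$-party
distribution with bound information and the following property. When
everybody cooperates, parties 1 and 2 have a positive rate as soon as any
two parties, other than the pair $\{1,2\}$, join. In particular, every
bipartition separating 1 from 2 is distillable.}

\bigskip

{\em Proof:} Take $\D=\{1,2\}$ and the complete graph in Example 2. The
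arrangement into $n$ singletons has two terminal groups and rate zero. By
the last assertion of Theorem 7, no pair can distill a key in it. Every
other arrangement of all the parties has a positive rate. A distribution
generated by LOPC has rate zero across every bipartition
\cite[Lemma 2]{MA}, \cite{RW}. So this one cannot be generated by LOPC.
$\Box$

\bigskip

For $n=3$, the table in Example 1 is already such a distribution.

\section{Conclusions}

For a key between two fixed parties, monotonicity is the only restriction on
which arrangements are distillable. For any set of terminals, every
positive and strictly increasing function of the arrangement is an exact
rate function, and zeros can be prescribed subject to condition (ii). The
bipartite rates therefore determine neither whether two assisted parties can
obtain a key, nor the order of magnitude of a conference key rate.

Two questions remain open. First, functions that take equal positive values
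on comparable arrangements are obtained here only as limits. Second, we do
not know whether condition (ii) is necessary for three or more terminals.
The simplest case asks for a tripartite distribution whose three
bipartitions are all distillable, but whose three-party rate is exactly
zero. Example 3 makes this rate arbitrarily small without making it vanish.
Lemma 1 cannot settle the question, since the first step of a separating
chain is itself a non-distillable bipartition.

\section*{Appendix: The opening protocol}

We prove Lemma 2. The blocks of $\pi$ treat a cell as follows.
\begin{enumerate}
\item A block in which somebody holds $*$ announces this fact, and the cell
is rejected. Otherwise each block announces the sum of the shares held by
its members. Let $s'$ be the total of the announced sums.
\item Each terminal $d$ computes $y_d=c_d+\langle v_d,s'\rangle$ from its
data, and announces whether $y_d\in\Sigma$.
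\item If all answers are positive, the cell is accepted and $Y_d=y_d$.
Otherwise it is rejected. For a rejected cell all $Y_d$ are blank.
\end{enumerate}
If the cell is not secret, Eve knows all the honest data. If it is secret,
the messages are the sums $s_B$ followed by positive answers, and every
$Y_d$ equals the symbol. In both cases the transcript is a function of her
data.

For a word $x\in\Sigma^V$, equation (\ref{lock}) gives
\[
y_d=x_d+\langle v_d^{x_d},s+s'\rangle .
\]
If $x$ is aligned, then $s'=s$. The terminals can then disagree only on the
words of weight $\eta$.

If $x$ is not aligned, some letter $a$ occupies a non-empty proper subset of
a block. The sum of the shares $w_i^a$ over this subset is uniform. It is
independent of $s$, of the other terms of $s'$, and of the vectors $v_d^b$.
Thus $s+s'$ is uniform and independent of these vectors. When $s+s'\neq0$,
the value $y_d$ is uniform on $\F$. The cell is therefore accepted with
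probability at most
\[
\phi^{-L}+q/\phi\leq2q/\phi\leq\eta/M .
\]

Let $W\leq(q+1)^nM$ be the total weight of the words, so that $p_\pi=q/W$.
There are at most $q^n$ words in $\Sigma^V$. Hence two terminals disagree
with probability at most $e=2q^n\eta/W$, and $e\leq1/2$ by (\ref{eta}).
Fano's inequality and (\ref{eta}) now give
\[
H(Y_d|Y_{d'})\leq e\log\frac{4q}e
\leq\frac{2q^n\eta}W\log\frac{2W}\eta\leq\frac1W\leq p_\pi .\qquad\Box
\]

\end{document}
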